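# On Calibration Error of Forecasting Algorithms with a Biased Random Number Generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random rounding makes calibrated forecasting possible on every sequence, provided the coins are fair. We ask what remains of this when an adversary may give each coin a bias of at most $\beta<1$. If past coins are public, the optimal calibration error is exactly $\beta/(3+\beta^2)$, however many coins are tossed. If coins become public after $m$ steps, the optimal error has order $\beta/\sqrt{1+(1-\beta)m}$, uniformly in $\beta$ and $m$. If they stay secret, calibration is possible for every $\beta<1$, and the minimax $\ell_1$ error is asymptotically the same as for fair coins.

*Key words:* Calibration, Randomized rounding, Universal prediction, Santha–Vazirani source, Bold play

## 1 Introduction

A forecaster watches a binary sequence and, before each outcome $\omega_n$, states a probability $p_n$ that it will be 1. The forecasts are calibrated (Dawid [9]) if they can be taken at face value: among the steps with a forecast close to $p$, the share of ones is close to $p$.

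Oakes [18] showed that no deterministic forecaster is calibrated on all sequences. Foster and Vohra [14] showed that coin tossing removes this obstacle. By Kakade and Foster [16], it is enough to round suitable deterministic forecasts at random to a grid of mesh $\Delta$, at the price of an error of at most $\Delta$. V'yugin [23] proved two lower bounds on the error: $0.25\Delta$ for forecasters who randomize between values at least $\Delta$ apart, and $0.25$ for deterministic forecasters.

In V'yugin's game the rounding is carried out by a separate player, Random Number Generator, who is declared neutral. The goal of this paper is to find the price of giving up that neutrality. We let Generator side with Reality, subject to one restriction: the conditional probability of each random bit lies between $(1-\beta)/2$ and $(1+\beta)/2$. The two bounds of [23] then correspond to the extreme cases $\beta=0$ and $\beta\to1$. Between them, the answer depends on how long the bits remain unknown to Reality.

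Section 2 reviews related work. Section 3 defines the game and states a reduction of calibration to a single test, which is proved in Appendix A.

In Section 4 past bits are public. Theorem 1 shows that the optimal error is exactly $\beta/(3+\beta^2)$. Theorem 2 takes the precision of rounding into account, and Corollary 1 gives sequences that resist all computable forecasting systems at once.

In Section 5 the bits are hidden for $m$ steps. Theorem 3 determines the optimal error up to an absolute constant factor for all $\beta$ and $m$. Theorem 4 shows that bits which are never disclosed are asymptotically as good as fair ones. These two theorems are proved in Section 6.

## 2 Calibration and imperfect randomness

We measure the *calibration error* with the selection rules and normalization of [23]:

$$e_n=\sup_I\Big|\frac1n\sum_{i=1}^n I(p_i)(\omega_i-p_i)\Big|,$$

where $I$ ranges over indicators of subintervals of $[0,1]$. Our lower bounds use only two intervals, and our upper bounds hold for arbitrary subsets.

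Recent work mostly studies the cumulative *$\ell_1$ error*

$$L_n=\sum_p\Big|\sum_{i\le n:\,p_i=p}(\omega_i-p)\Big|.$$

Qiao and Valiant [19] proved that an adversary who sees past forecasts can force $E(L_n)=\Omega(n^{0.528})$. Improved lower and upper bounds are in [7,8]. All of these results assume perfect coins. Vovk and Shafer [22] treat the generator as a player, but require it to pass tests of the intended distribution.

Our model of imperfect coins is due to Santha and Vazirani [20]. Throughout the paper,

$$0\le\beta<1,\qquad a=\frac{1+\beta}2,\qquad b=\frac{1-\beta}2 .$$

A *$\beta$-source* is a distribution on finite or infinite binary sequences under which each bit, given the preceding ones, equals 1 with probability in $[b,a]$.

No function of the output is less biased than a single bit for all such sources [20]. These sources suffice for randomized polynomial-time algorithms [21], but not for many cryptographic tasks [10]. Alon and Rabin [1] and Boppana and Narayanan [5] showed that they have limited influence on a randomly chosen event. We use their idea in Lemma 3. Doron et al. [11] condense such sources deterministically to a constant entropy gap, and Theorem 4 is in the same spirit. Gossner and Vieille [15] studied repeated games played with a source whose distribution is known. To our knowledge, calibration with an adversarial source has not been considered.

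For $h:\{0,1\}^N\to\mathbb R$, let $U(h)$ be the maximal expectation of $h$ over all $\beta$-sources. If $h_0,h_1$ are obtained by fixing the first bit, then

$$U(h)=a\max\{U(h_0),U(h_1)\}+b\min\{U(h_0),U(h_1)\}. \tag{1}$$

The minimal expectation satisfies the same recursion with $a$ and $b$ exchanged.

## 3 Forecasting with a biased generator

Generator supplies the successive bits of an infinite $\beta$-source. Fix a *delay* $m\in\{1,2,\dots,\infty\}$. The protocol is as follows.

FOR $n=1,2,\dots$
- Forecaster, knowing all earlier bits and outcomes, chooses $N_n\ge0$ and $f_n:\{0,1\}^{N_n}\to[0,1]$.
- Reality, knowing $p_1,\dots,p_{n-1}$ and the bits supplied at steps $\le n-m$, chooses $\omega_n\in\{0,1\}$.
- Generator supplies a word $\alpha_n$ of $N_n$ new bits, and the forecast is $p_n=f_n(\alpha_n)$.

ENDFOR

The strategies of Forecaster and Reality are deterministic. Forecaster's strategy is fixed first and may depend on $\beta$ and $m$. His *opponents*, that is, Reality's strategy and the source, are chosen afterwards.

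The play up to any request for a bit is determined by the preceding bits. We may therefore specify a source by giving, at each step, a $\beta$-source for $\alpha_n$ that depends on the play so far, including $\omega_n$.

Let $V_m(\beta)$ be the infimum of all $\gamma$ such that some strategy of Forecaster ensures $\limsup_n e_n\le\gamma$ almost surely against all opponents. For $m=1$, Reality can compute $f_n$, and we have a perfect-information game as in [23].

Let $\Delta_n$ be the least distance between distinct values of $f_n$, with $\Delta_n=1$ if $f_n$ is constant. Following [23], a strategy has *level of discreteness* at least $\Delta$ if $\liminf_n\Delta_n\ge\Delta$ in every play.

Let $D_K=\{0,1/K,\dots,1\}$. A *test* on $D_K$ is a convex combination $\varphi$ of the functions $\pm1_S$, where $S\subseteq D_K$. Any two values of a test differ by at most 1.

Call a triple $(\ell,K,\gamma)$, $\gamma\ge0$, *sound* if for every test $\varphi$ Forecaster can play $\ell$ consecutive steps, with forecasts in $D_K$, so that against all opponents

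$$E\Big(\sum\varphi(p_i)(\omega_i-p_i)\ \Big|\ \text{the previous play}\Big)\le\ell\gamma .$$

The sum is over these $\ell$ steps. The next statement is a form of Blackwell's approachability theorem [4].

**Proposition 1** *If the triples $(\ell_j,K_j,\gamma_j)$ are sound and $\gamma_j\to\gamma$, then some strategy with forecasts in $\bigcup_jD_{K_j}$ ensures $\limsup_ne_n\le\gamma$ almost surely against all opponents.*

To verify soundness we hedge between two neighboring forecasts, as in [13]. Put $\Delta=1/K$. If $\varphi(0)\le0$, the forecast 0 makes $\varphi(p)(\omega-p)\le0$ for both outcomes. The forecast 1 does the same if $\varphi(1)\ge0$.

Otherwise $\varphi(v)>0\ge\varphi(v+\Delta)$ for some $v\in D_K$. Dividing $\varphi$ by $\varphi(v)-\varphi(v+\Delta)\in(0,1]$ only makes the required bound harder to meet. So it suffices to treat the case

$$\varphi(v)=1-t,\qquad\varphi(v+\Delta)=-t,\qquad 0\le t\le1. \tag{2}$$

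Write $\xi=1$ if $p=v$ and $\xi=0$ if $p=v+\Delta$. Checking these two cases gives

$$\varphi(p)(\omega-p)=(\xi-t)(\omega-z)+t(1-t)\Delta,\qquad z=v+t\Delta. \tag{3}$$

## 4 Oakes' example for a biased generator

In this section $m=1$. We first determine how far Generator can move the probability of an event. Let $Q$ be the bounded solution on $[0,1]$ of

$$Q(x)=\begin{cases}b\,Q(2x)&\text{if }x\le1/2,\\ b+a\,Q(2x-1)&\text{if }x\ge1/2.\end{cases} \tag{4}$$

This is the success probability of bold play. Dubins and Savage [12] (see also [3], Section 7) proved that $Q$ is continuous and increasing, that $Q(0)=0$ and $Q(1)=1$, and that

$$aQ(x)+bQ(y)\le Q\Big(\frac{x+y}2\Big)\qquad\text{for }0\le x\le y\le1. \tag{5}$$

Define

$$\bar Q(x)=1-Q(1-x),\qquad g=\bar Q-Q,\qquad\mu=\frac{\bar Q+Q}2,\qquad\kappa=\frac{\beta}{3+\beta^2}.$$

The extremal property in the next lemma is known (cf. [2]). We include a short derivation from (5).

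**Lemma 1** *Let $A\subseteq\{0,1\}^N$ have uniform measure $x$. Some $\beta$-source gives $A$ probability at most $Q(x)$, and some gives it probability at least $\bar Q(x)$. If $A$ is an initial segment of the lexicographic order, every $\beta$-source gives it probability in $[Q(x),\bar Q(x)]$.*

*Proof.* Use induction on $N$, the case $N=0$ being clear. Fixing the first bit gives two sets whose measures $x'\le x''$ have mean $x$. Put probability $a$ on the branch of measure $x'$. The minimal probability of $A$ is then at most $aQ(x')+bQ(x'')\le Q(x)$.

For an initial segment, one of the two sets is empty or full and the other is an initial segment. The recursion for the minimal probability is then exactly (4).

The statements about $\bar Q$ follow by taking complements and flipping all bits. $\triangle$

In particular $g\ge0$ at dyadic points, and hence everywhere.

**Lemma 2** *It holds that $\max_xg(x)=g(1/3)=4\kappa$.*

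*Proof.* Put $R(x)=1-g(x)=Q(x)+Q(1-x)$. For $0\le y\le1$, two applications of (4) give

$$R\Big(\frac{1+y}4\Big)=b+b^2+abR(y),$$

$$R\Big(\frac y4\Big)=b+ab+b^2Q(y)+a^2Q(1-y)\ge b+ab+b^2R(y)\ge b+b^2+abR(y).$$

The last inequality uses $a\ge b$ and $R\le1$. Since $R(x)=R(1-x)$, these two cases give $\min R\ge b+b^2+ab\min R$. Thus $\min R\ge(b+b^2)/(1-ab)$. The first identity with $y=1/3$ shows that this bound is attained at $1/3$. Finally,

$$1-\frac{b+b^2}{1-ab}=\frac{a-b}{1-ab}=4\kappa.\qquad\triangle$$

**Theorem 1** *It holds that $V_1(\beta)=\beta/(3+\beta^2)$. More precisely, some strategy of Forecaster ensures $\limsup_ne_n\le\kappa$ almost surely. Against any strategy, the opponents can ensure $\liminf_ne_n\ge\kappa$ almost surely.*

To include the precision of rounding, put

$$\Phi(\Delta)=\max_{0\le x\le1}\Big[\frac{g(x)}4+\Delta\,\mu(x)(1-\mu(x))\Big].$$

By Lemma 2, $\kappa\le\Phi(\Delta)\le\kappa+\Delta/4$.

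**Theorem 2** *Let $0\le\Delta\le1$. Against any strategy with level of discreteness at least $\Delta$, the opponents can ensure*

$$\liminf_ne_n\ge\Phi(\Delta)-\kappa\Delta\quad\text{almost surely}.$$

*If $\Delta=1/K$, some strategy with forecasts in $D_K$ ensures*

$$\limsup_ne_n\le\Phi(\Delta)+\kappa\Delta^2\quad\text{almost surely}.$$

Both bounds are within $\beta\Delta/3$ of $\Phi(\Delta)$. For $\beta=0$ we have $Q(x)=x$, and both equal $0.25\Delta$. So V'yugin's constant is exact.

*Proof of Theorems 1 and 2. Lower bounds.* Let $x$ attain the maximum in $\Phi(\Delta)$, and put

$$t=\mu(x),\qquad\theta=\tfrac12+\big(\tfrac12-t\big)\Delta,\qquad\varphi(p)=\begin{cases}1-t&\text{if }p<\theta,\\-t&\text{if }p\ge\theta.\end{cases}$$

This is a convex combination of two signed indicators of intervals. Hence

$$e_n\ge\frac1n\sum_{i=1}^n\varphi(p_i)(\omega_i-p_i). \tag{6}$$

At step $n$ let $A_n=\{\alpha:f_n(\alpha)<\theta\}$. By Lemma 1 and the monotonicity of $Q$, the opponents can play as follows.

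- If the uniform measure of $A_n$ is at least $x$, Reality chooses 1. Generator gives $A_n$ probability at least $\bar Q(x)=t+g(x)/2$.
- Otherwise Reality chooses 0. Generator gives $A_n$ probability at most $Q(x)=t-g(x)/2$.

Put $\Delta'=\min\{\Delta,\Delta_n\}$. Let $v$ be the maximum of $\theta-\Delta'$ and all values of $f_n$ below $\theta$. Then $v\in[\theta-\Delta',\theta]$. The values of $f_n$ below $\theta$ are at most $v$, and the others are at least $v+\Delta'$.

Replace $p_n$ in the factor $\omega_n-p_n$ by $v$ or by $v+\Delta'$, respectively. This can only decrease $\varphi(p_n)(\omega_n-p_n)$. The computation (3) therefore gives

$$\varphi(p_n)(\omega_n-p_n)\ge(1_{A_n}(\alpha_n)-t)(\omega_n-z)+t(1-t)\Delta',$$

where

$$z=v+t\Delta'\in[\theta-(1-t)\Delta,\ \theta+t\Delta]=\Big[\frac{1-\Delta}2,\frac{1+\Delta}2\Big].$$

For either move of Reality, the conditional expectation of $\varphi(p_n)(\omega_n-p_n)$ is thus at least

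$$(1-\Delta)\frac{g(x)}4+t(1-t)\min\{\Delta,\Delta_n\}.$$

The limit of this expression is at least $\Phi(\Delta)-\kappa\Delta$. The strong law for bounded martingale differences and (6) give the lower bound of Theorem 2. The case $\Delta=0$ is the lower bound of Theorem 1.

*Upper bounds.* Let $\Delta=1/K$, and consider the case (2). By continuity there is an $x$ with

$$(1-z)\bar Q(x)+zQ(x)=t.$$

For every $q\in[Q(x),\bar Q(x)]$ and both values of $\omega$, we then have

$$(q-t)(\omega-z)\le z(1-z)g(x).$$

Given $\epsilon>0$, Forecaster takes a lexicographic initial segment whose measure is sufficiently close to $x$. He forecasts $v$ on this segment and $v+\Delta$ outside it. By Lemma 1 and (3), the conditional expectation of $\varphi(p)(\omega-p)$ is at most

$$z(1-z)g(x)+t(1-t)\Delta+\epsilon. \tag{7}$$

Put $d=1/2-z$. Then $z(1-z)=1/4-d^2$ and $t=\mu(x)+dg(x)$. The function $t(1-t)$ is 1-Lipschitz on $[0,1]$, so (7) is at most

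$$\Phi(\Delta)+g(x)(\Delta|d|-d^2)+\epsilon\le\Phi(\Delta)+\kappa\Delta^2+\epsilon .$$

Hence $(1,K,\Phi(\Delta)+\kappa\Delta^2+\epsilon)$ is sound. Proposition 1 with $\epsilon\to0$ proves Theorem 2. Letting also $K\to\infty$ proves Theorem 1. $\triangle$

For $\Delta=0$, Reality's optimal rule does not depend on $\beta$:

$$\omega_n=1\iff\text{the uniform measure of }\{f_n<1/2\}\text{ is at least }1/3. \tag{8}$$

The probabilistic Oakes example of [23] uses the threshold $1/2$ in place of $1/3$. With that threshold, the argument gives only $g(1/2)/4=\beta/4$.

Call Forecaster's strategy a *computable forecasting system* if $f_n$ takes rational values and is computed from $\omega_1\dots\omega_{n-1}$ alone. As in [23], such systems can all be defeated by one sequence generated in advance.

**Corollary 1** *For any $\epsilon>0$, some probabilistic algorithm outputs, with probability at least $1-\epsilon$, an infinite sequence $\omega$ with the following property. For every computable forecasting system and every $\beta<1$, there is a $\beta$-source under which $\limsup_ne_n\ge\beta/(3+\beta^2)$ on $\omega$ almost surely.*

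*Proof.* Call a set of words dense if it contains an extension of every word. Kurtz [17] proved that almost every sequence computes a sequence that has a prefix in every dense recursively enumerable set. By countable additivity and the Lebesgue density theorem, a single probabilistic algorithm outputs such an $\omega$ with probability at least $1-\epsilon$.

Fix a system and $k\ge1$. Consider the words of length $n\ge k$ that obey (8) at all positions greater than $n/k$. They form a dense decidable set, so one of them is a prefix of $\omega$.

Let Generator play as in the proof above, with $\Delta=0$ and $x=1/3$. The conditional expectation of the $i$th term of (6) is at least $\kappa$ when (8) holds, and at least $-1$ otherwise. Since $k$ is arbitrary, the strong law completes the proof. $\triangle$

## 5 Calibration with hidden bits

In Corollary 1 Reality sees no bits at all. So secrecy does not help a forecaster who uses each bit only at the step when it is drawn. It does help one who draws bits in advance and mixes them before use.

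**Theorem 3** *There is an absolute constant $c>0$ such that, for all $0\le\beta<1$ and all finite $m\ge1$,*

$$\frac{c\,\beta}{\sqrt{1+(1-\beta)m}}\le V_m(\beta)\le\frac{14\,\beta}{\sqrt{1+(1-\beta)m}} .$$

Thus for $\beta>0$ no finite delay restores calibration, and the order of the error starts to fall when $m$ passes $1/(1-\beta)$. We do not determine $V_m(\beta)$ exactly for $1<m<\infty$.

For $m=\infty$, let $T_n(\beta)$ be the infimum, over Forecaster's strategies, of the supremum of $E(L_n)$ over the opponents. Then $T_n(0)$ is the usual minimax $\ell_1$ calibration error.

**Theorem 4** *Let $m=\infty$ and $\beta<1$. Some strategy ensures $e_n\to0$ almost surely against all opponents. Moreover,*

$$T_n(0)\le T_n(\beta)\le T_n(0)+26\,\beta\sqrt{\frac n{1-\beta}}+1. \tag{9}$$

*Consequently $T_n(\beta)/T_n(0)\to1$ as $n\to\infty$.*

The strategies in these two theorems use very large tables, and we make no claim of efficiency.

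## 6 Proofs of Theorems 3–4

We use two standard facts [6] about a function $f$ that is $L$-Lipschitz in the Euclidean norm.

- (a) If $f$ is convex and its arguments are independent, each lying in an interval of length $d$, then $\operatorname{Var}f\le d^2L^2$.
- (b) If its arguments are independent standard Gaussians, then $\operatorname{Var}f\le L^2$. Also, the expected maximum of $J$ copies of $f$ is at most $Ef+L\sqrt{2\ln J}$.

The first lemma says that a random table protects any finite family of martingales from Generator.

**Lemma 3** *Let $\zeta$ be a random element with finite support $\mathcal Z$. Let $h_\pi$, $\pi\in\Pi$, be finitely many functions on $\mathcal Z$. Suppose each $h_\pi(\zeta)$ is a sum of $\ell$ martingale differences bounded by 1 in absolute value. Then for every $\epsilon>0$ there are $N$ and $F:\{0,1\}^N\to\mathcal Z$ such that*

$$U(h_\pi\circ F)\le13\,\beta\sqrt{\frac\ell{1-\beta}}+\epsilon\qquad\text{for all }\pi\in\Pi .$$

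*Proof.* Put $\rho=a^2+b^2=(1+\beta^2)/2<1$. By induction, every $\beta$-source $P$ on $\{0,1\}^N$ satisfies $\sum_\alpha P(\alpha)^2\le\rho^N$. So $U$, being a maximum of linear forms, is convex and $\rho^{N/2}$-Lipschitz on $\mathbb R^{2^N}$.

Let $\Gamma_N$ be the expectation of $U$ at a standard Gaussian vector. We claim that

$$\Gamma_N\le\frac{10\beta}{\sqrt{1-\beta}}. \tag{10}$$

We have $\Gamma_0=0$. The right side of (1) is the mean of $U(h_0)$ and $U(h_1)$ plus $\frac\beta2|U(h_0)-U(h_1)|$. Hence (b) gives

$$0\le\Gamma_{N+1}-\Gamma_N\le\beta\rho^{N/2}/\sqrt2 .$$

If $\beta\le1/2$, then $\rho\le5/8$, and summation gives $\Gamma_N\le4\beta$.

If $\beta>1/2$, put $k=\lceil1/(1-\beta)\rceil\le1.5/(1-\beta)$. Since $1-\rho\ge\frac34(1-\beta)$, we have $\rho^{k/2}\le e^{-3/8}$. The value of $U$ is at most the largest of the $2^k$ values obtained by fixing the first $k$ bits. By (b),

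$$\Gamma_{N+k}\le\Gamma_N+\rho^{N/2}\sqrt{2k\ln2}.$$

Summing over $N=0,k,2k,\dots$ and using monotonicity gives $\Gamma_N\le5/\sqrt{1-\beta}$. This proves (10).

Now choose the $2^N$ values of $F$ as independent copies of $\zeta$. Replacing a centered variable in $[-1,1]$ by a random sign cannot decrease the expectation of a convex function. The same holds for replacing the sign by $\sqrt{\pi/2}\,G$ with $G$ standard Gaussian, by Jensen's inequality conditionally on the sign of $G$.

Apply these replacements to the martingale differences from last to first, in each coordinate in turn. By (10), for every member $h$ of the family,

$$E\,U(h\circ F)\le1.3\sqrt\ell\;\Gamma_N\le13\beta\sqrt{\ell/(1-\beta)}.$$

By (a), the variance of $U(h\circ F)$ is at most $4\ell^2\rho^N$, which tends to 0. The family is finite and does not depend on $N$. Chebyshev's inequality therefore gives a suitable $F$ for large $N$. $\triangle$

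*Proof of the upper bound in Theorem 3.* Let $\ell\le m$ be finite, and consider the case (2). Let $\zeta=(\xi_1,\dots,\xi_\ell)$ consist of independent bits with mean $t$. Let $\Pi$ be the set of all rules $\omega_i=\pi(\xi_1\dots\xi_{i-1})$, $i\le\ell$. Lemma 3 applies to

$$h_\pi(\zeta)=\sum_{i=1}^\ell(\xi_i-t)(\omega_i-z).$$

At the first of the $\ell$ steps, Forecaster reads a word $\alpha$ of $N$ bits. At the $i$th step he forecasts $v$ if the $i$th bit of $F(\alpha)$ is 1, and $v+\Delta$ otherwise.

The word $\alpha$ is not disclosed during these steps. So, given the previous play, Reality follows some rule $\pi\in\Pi$. By (3), the triple

$$\Big(\ell,\ K,\ \frac{13\beta}{\sqrt{(1-\beta)\ell}}+\frac1{4K}+\epsilon\Big) \tag{11}$$

is sound. Proposition 1 with $\ell=m$ gives $V_m(\beta)\le13\beta/\sqrt{(1-\beta)m}$. Also $V_m(\beta)\le V_1(\beta)\le\beta/3$. Therefore

$$V_m(\beta)^2\,\big(1+(1-\beta)m\big)\le\big(\tfrac19+169\big)\beta^2\le(14\beta)^2.\qquad\triangle$$

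*Proof of Theorem 4.* The first assertion follows from (11) and Proposition 1, with $\ell,K\to\infty$ and $\epsilon\to0$. The left inequality in (9) holds because fair bits form a $\beta$-source.

For the right inequality, use the grid $D_n$. Let $r_i=\sum_{j\le i}(\omega_j-p_j)\mathbf e_{p_j}$, where $\mathbf e_p$, $p\in D_n$, are coordinate vectors. Define

$$W_n(r)=\|r\|_1,\qquad W_{i-1}(r)=\min_P\max_{\omega\in\{0,1\}}\sum_{p\in D_n}P(p)\,W_i\big(r+(\omega-p)\mathbf e_p\big),$$

where $P$ ranges over distributions on $D_n$. By induction, each $W_i$ is 1-Lipschitz in the $\ell_1$ norm.

Take any forecaster with fair bits, and round his forecasts down to $D_n$. This increases $L_n$ by at most 1. Let Reality always choose the outcome that maximizes the conditional expectation of $W_i(r_i)$ for the rounded forecasts, given the past forecasts. Then $W_i(r_i)$ is a submartingale. Hence $W_0(0)\le T_n(0)+1$.

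Conversely, for every possible history of fewer than $n$ forecasts and outcomes, draw independently a forecast from the minimizing distribution $P$. Together these forecasts form a random deterministic strategy $\zeta$. For a rule $\pi$ that chooses outcomes from past forecasts, put

$$h_\pi(\zeta)=\frac12\sum_{i=1}^n\Big(W_i(r_i)-E\big(W_i(r_i)\mid p_1,\dots,p_{i-1}\big)\Big).$$

By the Lipschitz property, each bracket is bounded by 2, so Lemma 3 applies. Each conditional expectation is at most $W_{i-1}(r_{i-1})$. Hence $L_n\le W_0(0)+2h_\pi(\zeta)$ for every $\zeta$ in the support.

Forecaster reads $\alpha$ at step 1 and plays the strategy $F(\alpha)$. Letting $\epsilon\to0$ gives (9). The last assertion follows because $T_n(0)=\Omega(n^{0.528})$ by [19]. $\triangle$

It remains to prove the lower bound in Theorem 3. Put $s=1/(1-\beta)$. The following inequality is familiar for indicator functions.

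**Lemma 4** *If $h\ge0$, then $U(h)\ge(E\,h^s)^{1/s}$, where $E$ refers to fair bits.*

*Proof.* For $x\ge y\ge0$, the triangle inequality gives

$$\Big(\frac{x^s+y^s}2\Big)^{1/s}\le y+2^{-1/s}(x-y)\le ax+by,$$

because $2^{-1/s}=2^{\beta-1}\le a$. Now use (1) and induction. $\triangle$

**Lemma 5** *Let $Z_0,\dots,Z_{2m}$ be a simple random walk started at $B=\lceil4\sqrt m\rceil$ and stopped at 0. For an absolute constant $c_0>0$,*

$$\Lambda:=E\Big[\big(E(Z_{2m}^s\mid Z_m)\big)^{1/s}\Big]-B\ \ge\ c_0\,\beta\sqrt{m\min\{s,m\}} .$$

*Proof.* Let $X$ have the law of $Z_{2m}$ given $Z_m=z$. Then $\|X\|_s\ge EX=z$, and $\Lambda$ is the average of $\|X\|_s-z$ over $z$.

By Kolmogorov's inequality, a walk of $m$ steps stays at distance less than $2\sqrt m$ from its start with probability at least $3/4$. It therefore suffices to bound $\|X\|_s-z$ from below for $2\sqrt m<z<7\sqrt m$.

For $1\le k\le m$, split the last $m$ steps into $k$ groups, each of length at least $m/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ random signs is at least $\sqrt l/2$ with probability at least $3/32$. So the unstopped walk gains at least $\sqrt{km}/3$ with probability at least $(3/32)^k$. It avoids 0 with probability at least $3/4$. Both events are increasing in the signs, and Harris' inequality gives

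$$\Pr\big(X\ge z+\sqrt{km}/3\big)\ge\tfrac34\big(\tfrac3{32}\big)^k\ge15^{-k}. \tag{12}$$

Put $Y=X/z$, so that $EY=1$. Inequality (12) with $k=1$ gives $E|Y-1|\ge2/315$. By Jensen's and Pinsker's inequalities,

$$\|Y\|_s-1\ge\ln\|Y\|_s\ge\frac{s-1}s\,E(Y\ln Y)\ge\frac\beta2\,(E|Y-1|)^2 .$$

Hence, for an absolute constant $c_1>0$,

$$\|X\|_s-z\ge c_1\beta\sqrt m. \tag{13}$$

Now take $k=\min\{\lfloor s\rfloor,m\}\ge\frac12\min\{s,m\}$. By (12), $\|X\|_s\ge\sqrt{km}/45$. If $k\ge630^2$, this gives $\|X\|_s-z\ge\sqrt{km}/90$. Otherwise (13) gives $\|X\|_s-z\ge c_1\beta\sqrt{km}/630$. $\triangle$

*Proof of the lower bound in Theorem 3.* Fix Forecaster's strategy. Put $\sigma_i=1$ if $p_i<1/2$ and $\sigma_i=-1$ otherwise, and let $y_i=\sigma_i(2\omega_i-1)$. Since $\sigma_i(\omega_i-p_i)\ge y_i/2$, the intervals $[0,1/2)$ and $[1/2,1]$ give

$$e_n\ge\frac1{4n}\sum_{i=1}^ny_i. \tag{14}$$

We construct the opponents successively on blocks of $2m$ steps. Let $H$ be the complete play before a block. Reality may not know $H$ when the block starts, but she knows it throughout the second half of the block.

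Suppose the outcomes in the two halves are the words $u,w\in\{0,1\}^m$. Let $\alpha$ be a word of the next bits of the source, long enough for every play of the block. Let $Z(H,u,w,\alpha)\ge0$ be the final position of the walk that starts at $B$, has the increments $y_i$ of this block, and is stopped at 0.

For fixed $H$ and $\alpha$, the sign $\sigma_i$ depends only on outcomes before step $i$. So uniformly distributed $u,w$ make the increments independent random signs, and the first $m$ of them correspond bijectively to $u$. With all expectations taken over uniform words, we obtain

$$E_uE_\alpha\big(E_wZ^s\big)^{1/s}=B+\Lambda\qquad\text{for every }H. \tag{15}$$

For each $H$ and $u$, let $w(H,u)$ maximize $E_\alpha Z^s$. By Lemma 4 and Jensen's inequality,

$$U\big(Z(H,u,w(H,u),\cdot)\big)\ge\big(E_\alpha E_wZ^s\big)^{1/s}\ge E_\alpha\big(E_wZ^s\big)^{1/s}. \tag{16}$$

Average (16) over $H$, conditionally on Reality's information at the start of the block. This conditional law is already determined by the earlier blocks. By (15), for some word $u$ the resulting average is at least $B+\Lambda$.

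Until the walk reaches 0, Reality plays this $u$ followed by $w(H,u)$, and Generator follows a source attaining the left side of (16). The stopped position depends only on the bits read by then. Its conditional expectation is therefore at least $B+\Lambda$.

If the walk reaches 0, Reality sees this, because forecasts are public. For the rest of the block Generator supplies fair bits. Reality chooses $\omega_i=1$ exactly when the conditional expectation of $\sigma_i$, given her information, is nonnegative. Each remaining $y_i$ then has nonnegative conditional expectation.

Thus the sum of the $y_i$ over a block has conditional expectation at least $\Lambda$, given Reality's information at its start. These sums are bounded, and each is known to her when its block ends. By the martingale strong law, (14) and Lemma 5, almost surely

$$\liminf_ne_n\ge\frac\Lambda{8m}\ge\frac{c_0\beta}8\sqrt{\frac{\min\{s,m\}}m}\ge\frac{c_0\,\beta}{8\sqrt{1+(1-\beta)m}} .$$

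Theorem 3 is proved. $\triangle$

## A Proof of Proposition 1: the universal forecasting algorithm

Fix a sound triple $(\ell,K,\gamma)$. We may assume $\gamma\le1$, since every triple with $\gamma=1$ is sound. Let $\tau$ range over the at most $J=2^{K+2}$ functions $\pm1_S$.

An *epoch* consists of $k$ groups of $\ell$ steps. Before each group, Forecaster computes

$$R_\tau=\sum_i\big(\tau(p_i)(\omega_i-p_i)-\gamma\big),$$

where the sum is over the completed steps of the epoch. He then plays against the test

$$\varphi=\sum_\tau R_\tau^+\,\tau\Big/\sum_\tau R_\tau^+ ,$$

where $R^+=\max\{R,0\}$. If the denominator vanishes, he takes $\varphi=0$.

Let $d_\tau$ be the increment of $R_\tau$ during the group. Then $|d_\tau|\le2\ell$ and

$$\big((R_\tau+d_\tau)^+\big)^2\le(R_\tau^+)^2+2R_\tau^+d_\tau+d_\tau^2 .$$

By soundness, $\sum_\tau R_\tau^+d_\tau$ has nonpositive conditional expectation. So at the end of the epoch $E\sum_\tau(R_\tau^+)^2\le4\ell^2Jk$. Conditionally on the play before the epoch, it follows that

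$$E\max_S\Big|\sum_i1_S(p_i)(\omega_i-p_i)\Big|\le k\ell\big(\gamma+2\sqrt{J/k}\big). \tag{17}$$

For the $j$th triple take $k_j=j^2J_j$. An epoch of type $j$ then has expected error at most $\gamma_j+2/j$ per step. Let the $r$th epoch have type $j(r)$, where $j(r)\to\infty$ so slowly that the length of this epoch is $O(r^{1/4})$.

The quantity $ne_n$ is at most the sum of the maxima in (17) over the completed epochs, plus the length of the current epoch. Since $\sum_r r^{1/2}/r^2<\infty$, the martingale strong law applies. Almost surely, the sum of the first $r$ maxima differs from the sum of their conditional expectations by $o(r)$. The number of completed epochs is at most $n$, and the current epoch has length $o(n)$. As $\gamma_{j(r)}+2/j(r)\to\gamma$, we conclude that $\limsup_ne_n\le\gamma$ almost surely. $\triangle$
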